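\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{Recovery from sequential escapes for directed networks\\ of bistable oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some nodes of a bistable network escape from a shallow quiescent state, the rest may follow or the network may recover. This paper determines how far the outcome can be controlled by directed diffusive coupling, for a standard oscillator model of seizure initiation. Let $R_c<R_{\max}$ be the radii of the two limit cycles of one node, and suppose that $k<R_{\max}/R_c<k+1$ for an integer $k\geq2$. Divide a network into regions, and call a set of regions safe if the noise-free network recovers after they have escaped. We show that subsets of safe sets are safe and that no $k$ safe sets cover the network. There is no other constraint: for each coupling strength $\beta\geq 2$, every non-empty family with these two properties occurs. The same integer is a critical dimension for noise-induced escape. Consider translation-invariant stacks of $d$-dimensional lattices of side $n$, with finite-range connections and sufficiently strong nearest-neighbour coupling. If $d<k$, then for every such network the low-noise barrier for leaving the basin of the quiescent state is at most a power of $\log n$. If $d\geq k$, there is such a network whose mean escape time is at least $\exp(cn/\alpha^2)$ for all small noise amplitudes $\alpha$, although the barrier stays bounded for every undirected one.
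\end{abstract}

\section{Introduction}

Networks of noisy bistable units are used to describe cascades in many settings, and in particular the onset of epileptic seizures. In the model of Benjamin et al.~\cite{benj}, each node has a quiescent equilibrium and an active oscillation, and the nodes are coupled diffusively along the edges of a directed graph. A central aim is to learn how the graph decides whether local activity becomes a generalised seizure, and how long this takes.

Creaser, Tsaneva-Atanasova and Ashwin~\cite{cta} study this model when the quiescent state is much the shallower of the two. They explain the escape times of two symmetrically coupled nodes using a potential, and describe weakly coupled networks by a master equation in which escapes are irreversible. This description fails for stronger coupling, and they name heterogeneous and non-potential networks as open problems. Related work identifies coupling regimes for small or symmetric networks~\cite{domino,bfg}, computes quasipotentials for short directed chains~\cite{quasi}, develops mean-field approximations~\cite{ishii}, and relates seizure propagation to the directedness of the graph by simulation~\cite{kissack}.

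Here we ask what the whole class of directed networks can do to stop a cascade. The answer depends on one integer, the integer part $k$ of the ratio of the radii of the stable and unstable cycles of a node. We assume that $k\geq2$ and that the ratio is not itself an integer. Theorem~\ref{thm:safe} classifies the families of sets of regions from whose escape a noise-free network can recover. Its necessary condition holds for all finite networks and all coupling strengths. Theorem~\ref{thm:time} concerns strongly coupled stacks of lattices with noise. It shows that the barrier to escape can be made to grow at least linearly with the side of the lattice if and only if the dimension is at least $k$.

Several ideas come from elsewhere. Toom~\cite{toom} proved that a monotone binary cellular automaton is stable against noise exactly when it erodes finite islands, and his criterion for this is closely tied to Helly's theorem; see~\cite{sst}. That the mechanism can stabilise a disfavoured phase is well known for automata~\cite{bg}, and it has been studied for specially designed coupled maps~\cite{gm} and numerically for Langevin equations~\cite{munoz}. Our contour argument follows Toom, G\'acs~\cite{gacs} and Berman and Simon~\cite{bs}. G\'acs and T\"orm\"a~\cite{gt} showed, for one-dimensional automata with several levels, that noise can defeat erosion by repairing intermediate levels, and we use the same idea. The Boolean functions in Theorem~\ref{thm:safe} form one of Post's classes~\cite{post}. In those settings the local rule can be chosen freely. Here the node is given and the coupling is linear, and the problem is to find exactly which rules such nodes can imitate.

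In Section~\ref{sec:1node} we prove an inequality for $k$ copies of a single node. In Section~\ref{sec:safe} we turn it into a constraint on all networks and show that it is the only one. Section~\ref{sec:large} states the result on escape times and proves the upper bounds, and Section~\ref{sec:contour} proves the lower bound. We discuss the remaining cases in Section~\ref{sec:discuss}.

\section{Single node dynamics}
\label{sec:1node}

A node is governed by
\[
\dd z=f(z)\,\dd t+\alpha\,\dd W,\qquad f(z)=(-\nu+i\omega)z+2z|z|^2-z|z|^4,
\]
where $0<\nu<1$ and the real and imaginary parts of $W$ are independent standard Wiener processes. Passing to a rotating frame, here and for networks, we take $\omega=0$. Without noise the real axis is invariant and carries the dynamics
\[
\dot x=g(x):=-\nu x+2x^3-x^5=x(x^2-a^2)(R^2-x^2),
\]
where $a=R_c=\sqrt{1-\sqrt{1-\nu}}$ and $R=R_{\max}=\sqrt{1+\sqrt{1-\nu}}$. Note that $g'\leq K:=9/5$ on $\bR$. Throughout the paper we assume that
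\begin{equation}
ka<R<(k+1)a\quad\text{for an integer }k\geq2.
\label{eq:k}
\end{equation}
Equivalently $\nu_{k+1}<\nu<\nu_k$, where $\nu_k=4k^2/(k^2+1)^2$. This covers all $\nu<16/25$ except the values $\nu_k$. The values $\nu=0.5$ and $\nu=0.2$ used in~\cite{cta} have $k=2$ and $k=4$.

\subsection{An inequality for $k$ copies of a node}

\begin{lemma}\label{lem:copies}
There are $\theta>a$, $s>k\theta$, $\epsilon_0>0$, $\bar r\in(s+k\epsilon_0,R)$ and $h>0$ such that $g(-\epsilon_0)\geq3h$ and
\[
\sum_{l=1}^k g(x_l)\geq3kh\quad\text{whenever all }x_l\geq-\epsilon_0\text{ and }\sum_{l=1}^kx_l=s.
\]
\end{lemma}

\begin{proof}
Choose $ka<k\theta<s<R$, and suppose first that all $x_l\geq0$. Write $g(x)=(x-a)q(x)$ with $q(x)=x(R-x)(x+a)(x+R)$. If $l\neq j$ and $x_l\geq x_j$, then
\[
x_l(R-x_l)-x_j(R-x_j)=(x_l-x_j)(R-x_l-x_j)\geq0,
\]
so $q(x_l)\geq q(x_j)\geq0$. Chebyshev's sum inequality now gives
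\[
\sum_l g(x_l)\geq\frac{s-ka}{k}\sum_l q(x_l)>0,
\]
since the largest $x_l$ lies in $(0,R)$. By compactness the sum remains positive for $x_l\geq-\epsilon_0$, if $\epsilon_0$ is small. Finally choose $\bar r$, and take $h$ small.
\end{proof}

\subsection{Driven nodes}

Let $\beta\geq2$. A node with $q\geq1$ inputs of average value $p$ obeys $\dot x=g(x)+q\beta(p-x)$. The right-hand side has slope at most $-\mu$, where $\mu=\beta-K>0$, so it has a unique zero $\Psi_q(p)$. We have $0<\Psi_q(p)<p$ for $p\in(0,a)$, and $p<\Psi_q(p)<R$ for $p\in(a,R)$. The iterates of $\Psi_q$ therefore converge to $0$ in the first case and to $R$ in the second.

A \emph{path} is a sequence of nodes with $\dot x_j=g(x_j)+\beta(x_{j-1}-x_j)$ for $j\geq1$, driven by a signal $x_0(t)$. Suppose that all values lie in $[0,R]$. Put $e_j=(x_j-\Psi_1^j(p))_+$ if $p\in(0,a)$, and $e_j=(\Psi_1^j(p)-x_j)_+$ if $p\in(a,R)$. Then $\dot e_j\leq-\mu e_j+\beta e_{j-1}$. On any interval $[0,t_1]$, and for $t_0\geq0$, this gives
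\begin{align}
e_j(t)&\leq R(2\beta/\mu)^je^{-\mu(t-t_0)/2}&&\text{if this holds for }j=0,\label{eq:late}\\
e_j(t)&\leq R(\beta t)^j/j!&&\text{if }e_i(0)=0\text{ for all }i\geq1,\label{eq:early}
\end{align}
because both right-hand sides are supersolutions.

\section{Sequential escapes and recovery for coupled bistable nodes}
\label{sec:safe}

We now consider the network
\begin{equation}
\dd z_i=\big[f(z_i)+\beta(\cL z)_i\big]\dd t+\alpha\,\dd W_i,\qquad(\cL z)_i=\sum_{j\neq i}A_{ji}(z_j-z_i),
\label{eq:net}
\end{equation}
with independent $W_i$ and weights $A_{ji}\geq0$. It is \emph{unweighted} if $A_{ji}\in\{0,1\}$ and \emph{undirected} if $A_{ji}=A_{ij}$. Without noise, real states obey
\begin{equation}
\dot x=g(x)+\beta\cL x.
\label{eq:real}
\end{equation}
The moduli $|z_i|$ of any noise-free solution form a subsolution of \eqref{eq:real}.

We often use the comparison principle in the following form, which also holds for bounded solutions on infinite networks with $\sup_i\sum_jA_{ji}<\infty$. If $u$ is a subsolution and $x$ a supersolution of \eqref{eq:real}, with the same forcing added to both equations, then $e=(u-x)_+$ satisfies $\dot e\leq Ke+\beta\cL e$ almost everywhere. Hence
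\begin{equation}
e(t)\leq e^{Kt}e^{\beta t\cL}e(0).
\label{eq:compare}
\end{equation}
In particular, \eqref{eq:real} preserves order.

Let a finite network be partitioned into regions labelled $1,\dots,M$. We call $S\subset\{1,\dots,M\}$ \emph{safe} if the noise-free solution tends to $0$ whenever initially $|z_i|\leq R$ in the regions of $S$ and $z_i=0$ elsewhere. Let $x^S$ solve \eqref{eq:real} with initial value $R$ in the regions of $S$ and $0$ elsewhere. By comparison, $S$ is safe if and only if $x^S(t)\to0$. If instead $x^S_i(t)\to R$ for every $i$, we say that $S$ causes \emph{complete escape}.

\begin{theorem}\label{thm:safe}
Assume \eqref{eq:k}.
\begin{enumerate}
\item[(a)] For every finite network, every partition and every $\beta\geq0$, the family of safe sets contains $\emptyset$, is closed under taking subsets, and has no $k$ members (repetitions allowed) whose union is $\{1,\dots,M\}$.
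\item[(b)] Let $\beta\geq2$, and let $\cS$ be any family with these three properties. There is a strongly connected unweighted network with $M$ regions of equal size, in which every $S\in\cS$ is safe and every $S\notin\cS$ causes complete escape.
\end{enumerate}
\end{theorem}

For example, when $\nu=0.2$ every network of $N$ nodes has a set of $\lceil N/4\rceil$ nodes from whose escape it does not recover. On the other hand, for each $M$ there is a network with $M$ equal regions that recovers from the escape of any set of fewer than $M/4$ of them. As $\alpha\to0$, noisy paths converge in probability to noise-free ones on bounded time intervals, so the theorem also describes the immediate aftermath of these escapes at low noise.

\subsection{The covering constraint}

For $\kappa\in[0,3h]$, a \emph{$\kappa$-solution} is a solution of $\dot u=g(u)-\kappa+\beta\cL u$ with values in $[-\epsilon_0,R]$. This interval is invariant by Lemma~\ref{lem:copies}. The next result gives an invariant convex set for $k$ copies of the network, in the manner of Weinberger~\cite{wein}.

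\begin{prop}\label{prop:cover}
If $u^1,\dots,u^k$ are $\kappa$-solutions, then $e=(s-\sum_lu^l)_+$ satisfies \eqref{eq:compare}.
\end{prop}

\begin{proof}
Suppose that $e_i>0$. Increasing $u_i^1$ by $e_i$ brings the sum to $s$ and increases $g(u^1_i)$ by at most $Ke_i$. By Lemma~\ref{lem:copies}, $\sum_l(g(u_i^l)-\kappa)\geq-Ke_i$. The coupling is linear, so $\dot e\leq Ke+\beta\cL e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}(a)]
The first two properties follow from the definition. If $S_1,\dots,S_k$ cover all the regions, then $\sum_lx^{S_l}_i(0)\geq R>s$ for every $i$. By Proposition~\ref{prop:cover} with $\kappa=0$, the sum is at least $s$ for all time. Hence the $k$ solutions cannot all tend to $0$.
\end{proof}

\subsection{Networks with prescribed safe sets}

Identify $S$ with its indicator $(X_1,\dots,X_M)$, and let $\chi(S)$ be $0$ for $S\in\cS$ and $1$ otherwise. Let $\Theta$ be the Boolean function of $k+1$ arguments that equals $1$ when at least two arguments equal $1$. The following fact goes back to Post~\cite{post}. We include a proof by the interpolation argument of Baker and Pixley~\cite{bp}.

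\begin{lemma}\label{lem:post}
The function $\chi$ is given by a formula in $\vee$ and $\Theta$, without constants, in which every variable occurs.
\end{lemma}

\begin{proof}
We have $Z\vee(X\wedge Y)=Z\vee\Theta(X,Y,Z,\dots,Z)$. Since $\chi$ is monotone and non-constant, it is a disjunction of conjunctions of variables. Repeated use of the identity therefore gives a formula for $X_j\vee\chi$, for every $j$.

We claim that for each $\cS'\subset\cS$ there is a formula $\chi_{\cS'}\geq\chi$ that vanishes on $\cS'$. If $|\cS'|\leq k$, some $j$ belongs to no member of $\cS'$, and we take $X_j\vee\chi$. Otherwise choose distinct $S_0,\dots,S_k\in\cS'$, and use induction to define
\[
\chi_{\cS'}=\Theta(\chi_{\cS'\setminus\{S_0\}},\dots,\chi_{\cS'\setminus\{S_k\}}).
\]
On each member of $\cS'$ at most one argument equals $1$, and where $\chi=1$ all of them do. This proves the claim, and $\chi_\cS=\chi$. A missing variable $X_j$ can be inserted by writing $\chi=\chi\vee(\chi\wedge X_j)$.
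\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}(b)]
Choose $\epsilon>0$ with $R/(k+1)+\epsilon<a<(R-\epsilon)/k$. Call a value in $[0,R]$ \emph{low} if it is at most $\epsilon$ and \emph{high} if it is at least $R-\epsilon$.

\emph{Gates.} A gate is a node with two inputs (for $\vee$) or $k+1$ inputs (for $\Theta$), followed by a long path whose last node is the output. If both inputs of a $\vee$-gate are low, or all but one of the inputs of a $\Theta$-gate, their average is at most $R/(k+1)+\epsilon$. If one input of a $\vee$-gate is high, or two inputs of a $\Theta$-gate, their average is at least $(R-\epsilon)/k$. By \eqref{eq:late} we can fix the length of the path and a time $t_g$ with the following property. If the first condition holds at each time in $[t_1,t_2]$, the output is at most $\epsilon/2$ on $[t_1+t_g,t_2]$. If the second does, the output is at least $R-\epsilon/2$ there. This holds whatever the initial state of the gate.

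\emph{The network.} Region $j$ contains $k+1$ disjoint paths of lengths $\ell_0<\dots<\ell_k$. Build a tree of gates from the formula of Lemma~\ref{lem:post}. For each occurrence of $X_j$ use a further $\Theta$-gate, whose inputs are the last nodes of the paths in region $j$. Let the output $x_*$ of the tree drive all the paths in all the regions, and assign the nodes of the tree to region $1$. This network is unweighted and strongly connected. Let $t_c$ be $t_g$ times the number of levels of gates.

By \eqref{eq:late} and \eqref{eq:early} with $p=\epsilon$, there are $0<c<C$ such that the following holds for all large $\ell$. If a path of length $\ell$ starts at $0$ and its signal is low on $[t_c,t]$, then its last node is low at all times in $[0,t]\setminus[c\ell,C\ell]$. Taking $p=R-\epsilon$, the same holds with ``high'' for a path that starts at $R$. Choose the lengths so that $c\ell_0>t_c$ and the intervals $[c\ell_i,C\ell_i]$ are disjoint. Lengthening the longest path in a region preserves this, so we can make the regions equal in size.

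\emph{The outcome.} Let $S\in\cS$, and suppose that $x_*$ is low on $[t_c,t]$. At each time in $[0,t]$, and in each region outside $S$, at most one path has a last node that is not low. Working up the tree, each subformula that vanishes at $S$ has a low output once it has settled. Hence $x_*\leq\epsilon/2$ on $[t_c,t]$. This conclusion holds unconditionally for $t=t_c$, since $c\ell_0>t_c$. By continuity $x_*$ is therefore low for all $t\geq t_c$.

It follows that $\limsup_{t\to\infty} x_i\leq\epsilon$ for every node of the paths, and then for every node of the tree. So all nodes are eventually below $a$, and comparison with a spatially constant solution gives $x^S(t)\to0$.

If $S\notin\cS$, apply the same argument to the regions in $S$ with ``high'' in place of ``low''. All nodes are eventually above $a$, and so they converge to $R$.
\end{proof}

\section{Escape times for large networks}
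\label{sec:large}

A \emph{layered network} of dimension $d\geq1$ has nodes $(y,b)$, with \emph{site} $y\in\bZ^d$ and \emph{layer} $b\in\{1,\dots,m\}$. Its weights are invariant under translation of the sites and have finite range. Nearest neighbours in the same layer are joined in both directions with weight at least $1$. The other connections, within or between layers, are arbitrary. For $n$ greater than twice the range, reducing the sites modulo $n$ gives a network of $mn^d$ nodes.

In a large network, single nodes may cross a threshold and fall back without consequence. We therefore use the time at which the whole network leaves the basin of attraction $\cB_n$ of $z=0$ for the noise-free flow. Starting \eqref{eq:net} from $z=0$, we define
\[
\tau_n=\inf\{t>0:z(t)\notin\cB_n\},\qquad T_n=\bE(\tau_n),\qquad H_n=\limsup_{\alpha\to0}\alpha^2\log T_n.
\]
Thus $H_n$ is the barrier in Kramers' law. In the next theorem the constants $C$, $c$, $\alpha_0$, $n_0$ are positive and may depend on $\nu$, $\beta$ and the layered network, but not on $n$, $\alpha$ or $t$.

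\begin{theorem}\label{thm:time}
Assume \eqref{eq:k}.
\begin{enumerate}
\item[(a)] There is $\beta_0=\beta_0(\nu)$ such that, for $\beta\geq\beta_0$, every layered network satisfies
\[
H_n\leq C(\log n)^{m-1}\quad\text{if }d<k,\qquad H_n\leq Cn^{d+1-k}(\log n)^{m-1}\quad\text{if }d\geq k.
\]
\item[(b)] If $d\geq k$ and $\beta\geq2$, there is an unweighted layered network, with $3d+1$ inputs and $3d+1$ outputs at each node, such that for $n\geq n_0$, $\alpha\leq\alpha_0$, $t\geq0$ and every node $i$,
\[
\bP(\tau_n\leq t)\leq(t+2)e^{-cn/\alpha^2},\qquad\bP(|z_i(t)|\geq a)\leq e^{-c/\alpha^2}+(t+2)e^{-cn/\alpha^2}.
\]
In particular, after reducing $c$, we have $T_n\geq e^{cn/\alpha^2}$ and $H_n\geq cn$.
\item[(c)] Every undirected layered network satisfies $H_n\leq C$, for any $d$ and any $\beta\geq0$.
\end{enumerate}
\end{theorem}

For $\beta\geq\max(\beta_0,2)$, a barrier of at least linear growth is therefore possible exactly when $d\geq k$. For $d=k$ the growth in (b) is optimal up to logarithms. Planar networks suffice for $\nu=0.5$, whereas four dimensions are needed for $\nu=0.2$.

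\subsection{Barriers from escape paths}

The \emph{action} of a solution of $\dot z=f(z)+\beta\cL z+\phi(t)$ is $\frac12\int\sum_i|\phi_i|^2\,\dd t$.

\begin{lemma}\label{lem:action}
If a path of action $I$ leads from $0$ into an open set $\mathcal O$ disjoint from $\cB_n$, then $H_n\leq I$.
\end{lemma}

\begin{proof}
Let $\delta>0$. From any point of $\overline{\cB_n}$ we can reach $\mathcal O$ with action less than $I+\delta$: move into $\cB_n$, follow the flow towards $0$, move to $0$, and use the given path. The same forcing works for nearby starting points. Let $\mathcal K$ be compact. The Freidlin--Wentzell lower bound~\cite{fw} gives $t_1$ such that, for small $\alpha$, the process leaves $\cB_n$ by time $t_1$ with probability at least $e^{-(I+2\delta)/\alpha^2}$, uniformly over starting points in $\mathcal K\cap\overline{\cB_n}$.

The quintic term gives $\frac{\dd}{\dd t}\bE|z|^2\leq C_n-c_n(\bE|z|^2)^3$ for $\alpha\leq1$. We can thus choose $\mathcal K$ so that $z(1)\in\mathcal K$ with probability at least $1/2$ from every starting point. By the Markov property, $T_n\leq2(t_1+1)e^{(I+2\delta)/\alpha^2}$.
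\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(c)]
An undirected network is the gradient flow of
\[
V(z)=\sum_iU(|z_i|)+\frac\beta4\sum_{i,j}A_{ji}|z_i-z_j|^2,\qquad U(r)=\frac{\nu r^2}2-\frac{r^4}2+\frac{r^6}6.
\]
The open set $\{V<0\}$ is disjoint from $\cB_n$, and $U(R)<0$ because $\nu<3/4$. The state equal to $R$ on a large fixed cube of sites and $0$ elsewhere has $V<0$, since the coupling contributes only a boundary term. For large $n$ the straight path to this state has action independent of $n$. Each of the finitely many other $H_n$ is finite, since a path of finite action leads to the state equal to $R$ everywhere.
\end{proof}

\subsection{Strong coupling}

We now work with a layered network on $\bZ^d$. We write $B(c,L)$ for the sites within Euclidean distance $L$ of $c\in\bR^d$. An inequality on a set of sites refers to all layers at those sites.

The semigroup $e^{\beta t\cL}$ describes a random walk with bounded jumps at a bounded rate. An exponential moment bound for its displacement, together with \eqref{eq:compare}, gives $\sigma\geq1$ such that
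\begin{equation}
\text{if }e(0)\leq2R,\ \ e(0)=0\text{ on }B(y,r)\ \text{ and }\ r\geq\sigma t,\quad\text{then }e(t)\leq2Re^{-r}\text{ at }y.
\label{eq:local}
\end{equation}

Weakly coupled fronts can be pinned by the lattice~\cite{keener}. The next lemma excludes this, and is the only place where $\beta\geq\beta_0$ is used.

\begin{lemma}\label{lem:dilate}
There is $\beta_0(\nu)$ such that, for $\beta\geq\beta_0$, each layered network has an $\eta\in(0,1/2]$ with the following property. Let $u$ be a $\kappa$-solution with $\kappa\geq2h$, and let $x$ be a supersolution of \eqref{eq:real} with $x(0)\geq u(0)$. Then
\[
x_{(y,b)}(t)\geq u_{(y',b)}(t')\quad\text{whenever }t\geq2,\ |y-y'|\leq\eta t\text{ and }|t-t'|\leq\eta t.
\]
\end{lemma}

\begin{proof}
Write $\cL=\Delta+\cL'$, where $\Delta$ is the nearest-neighbour Laplacian within the layers. These are commuting Markov generators. Let $\mathsf S$ be a translation by one lattice step. The total variation estimate for simple random walk gives $\|(\mathsf S-I)e^{\beta r\cL}\|_\infty\leq C_0(\beta r)^{-1/2}$, with $C_0$ absolute. Duhamel's formula over one unit of time then gives
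\[
\|\mathsf Su(t)-u(t)\|_\infty\leq C_1\beta^{-1/2}\qquad(t\geq1),
\]
where $C_1$ depends only on $\nu$. For $\lambda\in[0,1]$ and $w=(1-\lambda)u+\lambda\mathsf Su$ it follows that
\[
|(1-\lambda)g(u)+\lambda g(\mathsf Su)-g(w)|\leq\frac{C_1^2}{8\beta}\max_{[-\epsilon_0,R]}|g''|\leq h,
\]
provided $\beta\geq\beta_0(\nu)$.

Choose a lattice path from $0$ to $y'-y$ with at most $\sqrt d\,\eta t$ steps. During $[1,t]$, traverse it at constant speed, interpolating linearly between consecutive translates of $u$. At the same time, reparametrise the time of $u$ by the affine map from $[1,t]$ to $[1,t']$. Since $u$ and $\dot u$ are bounded, these two changes add an error $O(\eta)$ to the equation, which is at most $h$ for small $\eta$. As $\kappa\geq2h$, the resulting function is a subsolution of \eqref{eq:real}. It equals $u(1)\leq x(1)$ at time $1$, and its value at node $(y,b)$ and time $t$ is $u_{(y',b)}(t')$.
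\end{proof}

We regard a vector $E\in\bR^m$ as a state that is constant on each layer.

\begin{lemma}\label{lem:plateau}
For each $\delta>0$ there is $r_0$ with the following property. For every $\kappa$-solution $u$, site $y$ and time $t\geq r_0$, there is $r\leq r_0$ such that the vector
\[
F_b(r)=\max\{u_{(y',b)}(t'):|y'-y|\leq r,\ |t'-t|\leq r\}
\]
satisfies $g(F)+\beta\cL F\geq\kappa-\delta$.
\end{lemma}

\begin{proof}
Let $\rho\geq1$ be the range of the network, and let $0<\delta'<1$. The $m$ functions $F_b(r)$ are nondecreasing and lie in $[-\epsilon_0,R]$. Hence some $r\leq2Rm\rho/\delta'$ has $F(r+\rho)\leq F(r)+\delta'$ in every layer. Consider a node and a time at which $F_b(r)$ is attained. During the preceding unit of time this node is at most $F_b(r)+\delta'$. Since $\ddot u$ is bounded, Taylor's formula gives $\dot u\geq-C\sqrt{\delta'}$ there. Each input from a layer $b'$ is at most $F_{b'}(r)+\delta'$, so also $\dot u\leq g(F_b)-\kappa+\beta(\cL F)_b+C\delta'$. Take $\delta'$ small.
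\end{proof}

\subsection{Growth of a droplet below the critical dimension}

Let $d<k$ and $\beta\geq\beta_0$. An active droplet need not grow unaided, because it may decay into a state in which only some layers are active. We show that a small amount of forcing repairs such states.

A \emph{pulse} is a forcing of size $P$ at one node for one unit of time, and overlapping pulses are combined by taking the maximum. Fix $P$ so that a pulse raises its node to at least $\bar r$ from any state bounded below by $-\epsilon_0$. All solutions below satisfy this lower bound.

The solution of $\dot x=g(x)$ from $\theta$ increases to $R$. By \eqref{eq:local} there are therefore $t_1$ and $r_1$ such that
\begin{equation}
x(t)\geq\theta\text{ on }B(y,r_1)\quad\Longrightarrow\quad x(t+t_1)\geq\bar r\text{ at }y.
\label{eq:recharge}
\end{equation}
For $0\leq j\leq m$ put $\kappa_j=2h+jh/m$. Let $\cE_j$ be the set of $E\in[-\epsilon_0,R]^m$ that satisfy $g(E)+\beta\cL E\geq\kappa_j$ and have at most $j$ entries below $\theta$. The constant vector $-\epsilon_0$ belongs to $\cE_m$.

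\begin{prop}\label{prop:grow}
For each $j$ there is $C_j$ such that, for $E\in\cE_j$ and $L\geq C_j$, pulses can be applied to the solution of \eqref{eq:real} from $E$ so that $x(C_jL)\geq\bar r$ on $B(0,L)$. No pulses are needed if $j=0$, and at most $C_j(\log L)^{j-1}$ if $j\geq1$.
\end{prop}

\begin{proof}
If no entry of $E$ is below $\theta$, no pulses are needed. This settles $j=0$. Assume the result for $j-1$, and let $E\in\cE_j$ have $E_b<\theta$. Note that $x\geq E$ at all times. Suppose that at some time, which we call $0$, we have $x\geq\bar r$ on $B(c,L)$ with $L$ large. We show how to enlarge this ball by a fixed factor. Put $t=\gamma L$ with $\gamma=\eta/(16\sigma^2)$.

\emph{Step 1: layer $b$ is active on a ball of almost the same size.} For a set $S$ of sites, let $u^S$ be the $\kappa_j$-solution that starts from $\max(E,\bar r)$ on $S$ and from $E$ elsewhere. Then $u^S\geq E$. Let $\Lambda=B(0,\sigma t)$, and call $S\subset\Lambda$ \emph{weak} if $u^S_{(0,b)}(t)<\theta$.

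If $S_1,\dots,S_k$ cover $\Lambda$, then $\sum_lu^{S_l}(0)\geq s$ on $\Lambda$. Proposition~\ref{prop:cover} and \eqref{eq:local} give
\[
\sum_lu^{S_l}_{(0,b)}(t)\geq s-2Re^{-\sigma t}\geq k\theta,
\]
so the $S_l$ are not all weak. Since $k\geq d+1$, any $d+1$ of the sets $\Lambda\setminus S$, with $S$ weak, have a common point. By Helly's theorem, some $v$ in the convex hull of $\Lambda$ lies in the convex hull of every such $\Lambda\setminus S$. It follows that, for every $w\in\bR^d$, the set
\[
\Lambda_w=\{\zeta\in\Lambda:(\zeta-v)\cdot w\leq0\}
\]
is not weak.

Put $c'=c-v$. For a site $y$, let $w=y-c'$. Each $\zeta\in\Lambda_w$ satisfies
\[
|y+\zeta-c|^2=|w+(\zeta-v)|^2\leq|w|^2+4\sigma^2t^2.
\]
If $|w|\leq L-4\sigma^2t^2/L=L-\eta t/4$, this is at most $L^2$, and so $y+\Lambda_w\subset B(c,L)$. By comparison and translation invariance, $u=u^{B(c,L)}$ satisfies
\[
u_{(y,b)}(t)\geq\theta\quad\text{for all }y\in B(c',L-\eta t/4).
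\]

\emph{Step 2: a larger ball is covered by states of $\cE_{j-1}$.} For each such $y$, apply Lemma~\ref{lem:plateau} with $\delta=h/m$. The resulting vector has $F\geq E$ and $F_b\geq\theta$, so $F\in\cE_{j-1}$. By Lemma~\ref{lem:dilate}, $x(t)\geq F$ on $B(y,\eta t-r_0)$. Every site $y'\in B(c',L+\eta t/4)$ is within $\eta t/2+2\sqrt d$ of one of these $y$. For large $L$, each such $y'$ therefore has some $F\in\cE_{j-1}$ with $x(t)\geq F$ on $B(y',\eta t/4)$.

\emph{Step 3: repair.} Let $\ell=\eta t/(4+4\sigma C_{j-1})$. Cover $B(c',L+\eta t/4)$ by balls $B(y',\ell)$ centred at its own sites. The number needed is bounded independently of $L$. At each centre, apply the pulses that the induction hypothesis provides for $F$ and the radius $\ell$. Compare $x$ with the solution that starts from $F$ everywhere and receives only those pulses. By \eqref{eq:local}, after a further time $C_{j-1}\ell$ we have
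\[
x\geq\bar r-2Re^{-\sigma C_{j-1}\ell}\geq\theta\quad\text{on each }B(y',\ell).
\]
By \eqref{eq:recharge}, a time $t_1$ later we have $x\geq\bar r$ on $B(c',(1+\eta\gamma/8)L)$.

This enlargement works for all $L\geq L_0$, with $L_0$ independent of $E$. It takes time $O(L)$. It uses no pulses if $j=1$, and $O((\log L)^{j-2})$ pulses otherwise. Create a ball of radius $L_0$ with a bounded number of pulses, and enlarge it $O(\log L)$ times until its radius exceeds $L+\sqrt d$. The total time is $O(L)$. Finally, translate the pulses so that the last ball contains $B(0,L)$, and delay them so that the construction ends at time $C_jL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(a)]
Let $d<k$. Apply Proposition~\ref{prop:grow} with $E=-\epsilon_0$ and $L=\max(C_m,\sqrt d\,n)$, and reduce the pulses modulo $n$. By comparison, they drive the finite network from $0$ to a real state with all $x_i\geq\bar r$. The action is $O((\log n)^{m-1})$.

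Choose $\varphi\in(0,\pi/2)$ with $\theta/\cos\varphi<R$, and put $\mathcal C=\{z:\operatorname{Re}z\geq\theta,\ |\arg z|\leq\varphi\}$. The radial vector field $f$ is tangent to the two rays that bound $\mathcal C$, and points into $\mathcal C$ on its third side. Since $\mathcal C$ is convex, the set of states with all $z_i\in\mathcal C$ is forward invariant for the noise-free network. It is therefore disjoint from $\cB_n$, and our final state lies in its interior. Lemma~\ref{lem:action} gives the first bound.

If $d\geq k$, the states that do not depend on the last $d+1-k$ coordinates evolve as a layered network of dimension $k-1$. Use the same construction for that network. Each pulse now has to be applied at $n^{d+1-k}$ nodes, which gives the second bound.
\end{proof}

\section{A contour approach to long escape times}
\label{sec:contour}

We now prove Theorem~\ref{thm:time}(b). Let $d\geq k$, so that $R<(d+1)a$, and let $\beta\geq2$.

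\subsection{The network}

Let $v_1,\dots,v_d$ be the standard basis of $\bZ^d$, and put $v_0=-(v_1+\dots+v_d)$. Define linear forms $\ell_0,\dots,\ell_d$ by $\ell_l(v_j)=1$ for $j\neq l$. Then $\ell_l(v_l)=-d$, and so $\sum_l\ell_l=0$. Besides its $2d$ nearest neighbours, the node $(y,b)$ has the $d+1$ inputs
\[
(y+v_l,b-1)\quad\text{if }b\geq2,\qquad(y+Dv_l,m)\quad\text{if }b=1,\qquad l=0,\dots,d.
\]
The integers $m\geq2$ and $D\geq 1$ are chosen below. The first layer averages $d+1$ distant values of the last layer. If only one of these is active, the average is below $a$, and the remaining layers reduce it towards zero.

Choose $\epsilon>0$ with $R/(d+1)+2\epsilon<a$. Put $p_0=R/(d+1)+\epsilon$ and $p_b=\Psi_{d+1}(p_{b-1})$, so that $p_b$ decreases to $0$.

We extend the finite network periodically to $\bZ^d$. By It\^o's formula, $r_i=|z_i|$ satisfies
\[
\dd r_i\leq\Big[g(r_i)+\frac{\alpha^2}{2r_i}+\beta(\cL r)_i\Big]\dd t+\alpha\,\dd B_i,
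\]
where the $B_i$ of the finite network are independent real Wiener processes. Let $\xi_i\geq0$ solve
\[
\dd\xi_i=\Big[-\xi_i+\frac{\alpha^2}{2\xi_i}\Big]\dd t+\alpha\,\dd B_i,\qquad\xi_i(0)=0.
\]
The $\xi_i$ are distributed as the moduli of independent complex Ornstein--Uhlenbeck processes. The difference $w=r-\xi$ is absolutely continuous with $w(0)=0$, and wherever $w_i>0$,
\begin{equation}
\dot w_i\leq g(w_i)+\beta(\cL w)_i+\phi_i,\qquad\phi_i=(K+1)\xi_i+\beta\sum_jA_{ji}\xi_j.
\label{eq:w}
\end{equation}

To test whether $z(t_*)\in\cB_n$, we switch off the noise at time $t_*$. For $t>t_*$ we let $z$ follow the noise-free flow and put $\xi(t)=e^{-(t-t_*)}\xi(t_*)$. Then \eqref{eq:w} holds for almost all $t\geq0$. From now on $w$ and $\xi$ refer to this modified process.

A \emph{cell} is a pair $(y,t)\in\bZ^d\times\{0,1,\dots\}$, and we write $|(y,t)|=|y|+|t|$. The cell is \emph{active} if $w_{(y,m)}>\epsilon$ at some time in $[t,t+1]$. It is a \emph{fault} if, for some node $(y',b)$ and time $t'\geq0$,
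\begin{equation}
\xi_{(y',b)}(t')>\delta\,\Omega(y',t'),\qquad\Omega(y',t')=e^{\lambda(|y'-y|+|t'-t|)}.
\label{eq:fault}
\end{equation}

\begin{lemma}\label{lem:parent}
We can choose $m$, $D$, $\lambda\in(0,1/2]$, $\delta>0$ and $\rho\geq1$, independently of $n$, $\alpha$ and $t_*$, such that the following holds for every cell $\zeta=(y,t)$ that is not a fault.
\begin{enumerate}
\item[(i)] If $\zeta$ is active, then for each $l$ there is an active cell $\pi_l(\zeta)=(y',t')$ with $t'<t$, $|\pi_l(\zeta)-\zeta|\leq\rho$ and $\ell_l(y'-y)\geq1$.
\item[(ii)] If no cell within distance $\rho$ of $\zeta$ is active, then $r_{(y,b)}<a$ on $[t,t+1]$ for all $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_b(y,t)=(w_{(y,b)}(t)-p_b)_+$, and let
\[
J(y,t)=\Big(\frac1{d+1}\sum_lw_{(y+Dv_l,m)}(t)-p_0\Big)_+.
\]
Put $\bar\beta=(d+1)\beta$ and $\bar\mu=\bar\beta-K>0$. By \eqref{eq:w} and the definition of $p_b$,
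\begin{equation}
\dot e_b\leq-\bar\mu e_b+\beta\Delta e_b+\phi_{(\cdot,b)}+\begin{cases}\bar\beta J,&b=1,\\ \beta\sum_le_{b-1}(\cdot+v_l),&b\geq2.\end{cases}
\label{eq:chain}
\end{equation}
By Duhamel's formula, $e_b$ is at most a space-time convolution $\Gamma_b*J$ plus convolutions of $\phi$. All the kernels are nonnegative, are independent of $D$, and have a finite exponential moment in space and time. The spatial sum of $\Gamma_b$ at time lag $t'$ is $\bar\beta^b(t')^{b-1}e^{-\bar\mu t'}/(b-1)!$.

Choose $m$ so that $p_m<\epsilon/4$ and $R\bar\beta^m/m!<\epsilon/4$. The second condition makes the mass of $\Gamma_m$ at lags below $1$ less than $\epsilon/(4R)$. Next choose an integer $\rho_0$ so that each $\Gamma_b$ has mass less than $\epsilon/(4R)$ outside $\{|y'|\leq\rho_0,\ t'\leq\rho_0\}$. Then choose $D$ so that $\ell_l(Dv_j+y')\geq1$ whenever $j\neq l$ and $|y'|\leq\rho_0$. Put $\rho=D\sqrt d+2\rho_0$. Finally take $\lambda$ small. The constants $C$ below depend on these choices but not on $\delta$.

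As $\zeta$ is not a fault, $\phi\leq C\delta\Omega$. For some $\mu_0>0$ we have $g(x)\leq-\mu_0(x-R)$ for all $x\geq R$. Thus $e=(w-R)_+$ satisfies $\dot e\leq-\mu_0e+\beta\cL e+\phi$. For small $\lambda$, a multiple $C\delta\Omega$ is a supersolution of this inequality. Hence $w$ and $J$ are everywhere at most $R+C\delta\Omega$. Also, for small $\lambda$, the convolution of each kernel with $\Omega$ is bounded on $\{y\}\times[t,t+1]$.

Suppose that (i) fails for some $l$. Then the cells $(y+Dv_j+y',t')$ with $j\neq l$, $|y'|\leq\rho_0$ and $\max(0,t-\rho_0)\leq t'<t$ are all inactive. At sites within $\rho_0$ of $y$, and nonnegative times in $[t-\rho_0,t]$, $d$ of the $d+1$ terms in $J$ are therefore at most $\epsilon$. So $J\leq C\delta\Omega$ there. For a time in $[t,t+1]$, the rest of $\Gamma_m*J$ comes from lags below $1$ and from the tail of $\Gamma_m$. Hence
\[
w_{(y,m)}\leq p_m+\epsilon/4+\epsilon/4+C\delta<\epsilon
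\]
on $[t,t+1]$, if $\delta$ is small. This contradicts the activity of $\zeta$.

In (ii), $J$ vanishes at all sites within $\rho_0$ of $y$ and all times in $[t-\rho_0,t+1]$. Hence $r_{(y,b)}\leq p_b+\epsilon/4+C\delta<a$ for small $\delta$.
\end{proof}

\subsection{Contours}

Call the cells $\pi_l(\zeta)$ the \emph{parents} of $\zeta$. Faults have no parents. Let $\cF$ be the set of faults, and call a set of cells \emph{connected} if it is connected by steps of length at most $2\rho$. The next lemma is Toom's~\cite{toom}. We give a short proof, based on the spanning argument in~\cite{gacs}.

\begin{lemma}\label{lem:toom}
There is a constant $C_*$ such that every active cell lies in a finite connected set $G$ with $|G|\leq C_*|G\cap\cF|$.
\end{lemma}

\begin{proof}
Let $\ell_l$ act on the site of a cell, and put $C_*=1+\rho\sum_l\|\ell_l\|$. The given cell has finitely many ancestors. Add these cells and the given one to a graph one at a time, in order of increasing time, joining each to its parents. We claim that at every stage, for each component $Q$ of this graph and all $x_0,\dots,x_d\in Q$, there is a connected $G\subset Q$ that contains the $x_l$ and satisfies
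\begin{equation}
|G|-1+\sum_l\ell_l(x_l)\leq C_*(|G\cap\cF|-1).
\label{eq:span}
\end{equation}
Taking all the $x_l$ equal to the given cell then proves the lemma.

A new fault is a component by itself, and both sides of \eqref{eq:span} vanish. Otherwise the new cell $u$ joins the components of its parents into one component $Q$. Given $x_0,\dots,x_d\in Q$, put $x'_l=\pi_l(u)$ if $x_l=u$, and $x'_l=x_l$ otherwise. Let $\iota=1$ if some $x_l$ equals $u$, and $\iota=0$ otherwise. Then $\sum_l\ell_l(x_l')\geq\sum_l\ell_l(x_l)+\iota$.

Let $Q_1,\dots,Q_p$ be the old components that contain some $x_l'$, and choose a parent $u_j\in Q_j$ of $u$. Put $x_l^j=x'_l$ if $x_l'\in Q_j$, and $x_l^j=u_j$ otherwise. Let $G_j\subset Q_j$ be given by the induction hypothesis for these points. Let $G$ be the union of the $G_j$, together with $u$ if $\iota=1$. If $p\geq2$ then each $G_j$ contains $u_j$. If $\iota=1$ then $G$ contains a parent of $u$. So $G$ is connected.

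For each $l$ there are exactly $p-1$ indices $j$ with $x_l'\notin Q_j$. As $\sum_l\ell_l(u)=0$,
\[
\sum_{j,l}\ell_l(x_l^j)-\sum_l\ell_l(x_l')=\sum_l\ \sum_{j:\,x'_l\notin Q_j}\ell_l(u_j-u)\geq-(p-1)(C_*-1).
\]
Moreover $|G|-1=\sum_j(|G_j|-1)+(p-1)+\iota$. The left-hand side of \eqref{eq:span} is therefore at most
\[
C_*\sum_j(|G_j\cap\cF|-1)+C_*(p-1)=C_*(|G\cap\cF|-1).\qedhere
\]
\end{proof}

\subsection{Estimation of escape times}

Fix an integer $\bar t\geq0$. We treat all $t_*\leq\bar t$ at once. Since $\lambda\leq1$, if \eqref{eq:fault} holds at a time $t'>t_*$ then it also holds at $t_*$. So only the unmodified $\xi$ on $[0,\bar t\,]$ matters.

Represent this process as $\xi_i(t)=\alpha|\int_0^te^{-(t-t')}\dd\widetilde W_i(t')|$, with independent complex Wiener processes $\widetilde W_i$. For integers $j\geq0$ put
\[
Z_{i,j}=\sup_{j\leq t\leq j+1}\Big|\int_j^te^{t'-j}\,\dd\widetilde W_i(t')\Big|,\qquad Y_{(y,j)}=\sum_bZ_{(y,b),j}^2.
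\]
The $Y_\zeta$ of the finite network are independent and identically distributed, with a finite exponential moment. We have $\xi_i(t)\leq\alpha\sum_{j\leq t}e^{-(\lfloor t\rfloor-j)}Z_{i,j}$. By the Cauchy--Schwarz inequality and $\lambda\leq1/2$, there is $c_1>0$ such that every fault $\zeta$ satisfies
\begin{equation}
\sum_{\zeta'=(y',j),\ j\leq\bar t}e^{-\lambda|\zeta-\zeta'|}\,Y_{\zeta'}\geq c_1/\alpha^2.
\label{eq:noisy}
\end{equation}
Call a cell \emph{noisy} if it satisfies \eqref{eq:noisy}. This does not depend on $t_*$.

Let $F$ be a finite set of cells that are distinct modulo $n$, and add the inequalities \eqref{eq:noisy} over $F$. Each independent variable $Y_{\zeta'}$ then has a coefficient at most $C$, and the coefficients sum to at most $C|F|$. The exponential Markov inequality gives $c_2>0$ such that, for small $\alpha$,
\begin{equation}
\bP(\text{all cells of }F\text{ are noisy})\leq e^{-c_2|F|/\alpha^2}.
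\label{eq:chernoff}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:time}(b)]
Let $\bar t=\lceil t\rceil$ and $q=\lfloor n/(4\rho)\rfloor$. Consider walks of $q$ cells with steps of length at most $2\rho$. Distinct cells of such a walk are distinct modulo $n$. Call the walk \emph{bad} if it visits at least $q/(3C_*)$ distinct noisy cells.

The sum in \eqref{eq:noisy} decreases with the time of $\zeta$ beyond $\bar t$. A bad walk that lies wholly after $\bar t$ can therefore be shifted back, and remains bad, until it meets the time $\bar t$. Counting walks and their subsets, and using \eqref{eq:chernoff}, we obtain
\[
\bP(\text{a bad walk exists})\leq(\bar t+1)\,n^dC^qe^{-c_2q/(3C_*\alpha^2)}\leq(t+2)e^{-cn/\alpha^2}
\]
for $n\geq n_0$ and $\alpha\leq\alpha_0$.

Suppose that there is no bad walk, and let $t_*\leq\bar t$. Every set $G$ from Lemma~\ref{lem:toom} then has $|G|<q$. For otherwise we could cut a tour of a spanning tree of $G$ into at most $3|G|/q$ walks of $q$ cells, repeating a cell if necessary, and one of these would be bad. Thus every active cell is within $2\rho q$ of a fault.

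The modified $\xi$ is bounded and tends to $0$, so there are no faults after some finite time. Hence there are no active cells after some later time. By Lemma~\ref{lem:parent}(ii), eventually all $|z_i|<a$, and comparison with a spatially constant solution gives $z\to0$. So $z(t_*)\in\cB_n$ for every $t_*\leq\bar t$. This proves the bound on $\bP(\tau_n\leq t)$. The bound on $T_n$ follows by taking $t+2=\frac12e^{cn/\alpha^2}$.

Finally, take $t_*=t$. If $|z_i(t)|\geq a$, then by Lemma~\ref{lem:parent}(ii) either the corresponding cell is a fault or one of boundedly many nearby cells is active. By \eqref{eq:chernoff}, the probability that a given cell is active and there is no bad walk is at most $\sum_{1\leq j<q}C^je^{-c_2j/(C_*\alpha^2)}$. This gives the remaining bound, after reducing $c$ and $\alpha_0$.
\end{proof}

\section{Discussion}
\label{sec:discuss}

For undirected lattices, the depths of the two wells decide the outcome: the quiescent state is the shallower one, and a droplet of bounded size destroys it. We have shown that for directed networks the relevant quantity is instead the position of the threshold, through the integer $k$. This integer determines the possible families of safe sets. It also determines the lowest dimension in which a strongly coupled layered network can have a barrier of at least linear growth. Both answers change only at the values $\nu_k=4k^2/(k^2+1)^2$.

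Theorem~\ref{thm:time}(b) shows that the irreversible picture of sequential escapes can fail completely at strong coupling. However shallow the quiescent state, a directed lattice of high enough dimension keeps each node quiescent with high probability for a time exponential in its side. Removing the directions of its edges leaves a network with a bounded barrier.

Several cases remain open. We have not treated $\nu\geq16/25$ or the critical values $\nu_k$. The upper bound in Theorem~\ref{thm:time}(a) needs strong nearest-neighbour coupling, and it takes $\alpha\to0$ before $n\to\infty$. At fixed noise, distant active nodes may drift out of phase, and we do not know whether a network with $d<k$ can exploit this. For $d>k$ there is a gap between the growth $n$ that we construct and the upper bound $n^{d+1-k}(\log n)^{m-1}$. Finally, the networks built here are large and carefully organised. It would be useful to know how close small or empirically derived networks can come to the same limits.

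\end{document}
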